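# Lower Bounds for Anytime Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The anytime Fast Causal Inference (FCI) algorithm stops at a chosen size of conditioning set. If all independence tests up to that size have been answered, every edge mark that they determine can be found in polynomial time. I prove that two natural refinements of this stopping rule make the same problem coNP-complete, when latent variables are allowed and an oracle answers the tests.

The first refinement caps the number of cells, or the degrees of freedom, of a test. It is hard for every sufficiently large fixed cap once variables may have two different numbers of categories. For binary and ternary variables, 54 cells suffice.

The second refinement stops partway through the tests with n ≥ 3 conditioning variables. It is hard for the adjacency search of FCI in lexicographic order, and for exhaustive search in every efficiently computable order fixed in advance.

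If n ≥ 2 is fixed and k tests are left undone, the marks on fully tested edges can be found in time 2^k times a polynomial. Under the Exponential Time Hypothesis, 2^{o(k)} is impossible.

## 1 INTRODUCTION

A constraint-based causal search performs conditional independence tests and reports features shared by the causal graphs that agree with the answers. The search often cannot be finished, either because time runs out or because the remaining tests have too little power.

Spirtes (2001) addresses both difficulties by stopping FCI after its *level* n, the round of tests with n conditioning variables. His argument enlarges the true graph to a graph G_n, in which every pair that cannot be separated by at most n variables is linked. The enlargement changes neither the relevant ancestor relations nor the answers up to level n. Combined with the orientation rules of Zhang (2008), it shows that those answers can be used in full, and in polynomial time. Wienöbst and Liśkiewicz (2020), Rohekar et al. (2021), and Kocaoglu (2023) use the same cutoff. Lee, Ribeiro, and Kocaoglu (2025) allow other collections of conditioning sets, with each set still available for every pair.

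The cutoff matches neither difficulty exactly. A discrete test depends on the size of its whole contingency table, including the two variables being tested. And a deadline will usually fall inside a level. One would like a version of the result for each of these situations.

I show that, unless P = NP, in neither situation is there a polynomial-time method that finds all the edge marks determined by the available answers. Theorem 2 treats table size, for sufficiently large caps and unequal numbers of categories. It applies however the tests are chosen. Theorem 3 treats interruption in a level n ≥ 3, for lexicographic FCI and for exhaustive searches whose order is fixed in advance. Theorem 4 measures the cost in terms of the number of unfinished tests. It also shows, with no complexity assumption, that exponentially many graphs can be needed in place of the single graph G_n.

The closest earlier lower bound is that of Wang and Zhou (2026), who prove that complete orientation is NP-hard when background knowledge is added to a partial ancestral graph. Their reduction, like mine, makes each element of a Boolean instance choose between two sides. Their choices lie within one known Markov equivalence class. Here there is no background knowledge, and the choices range over different classes. Chickering, Heckerman, and Meek (2004) prove hardness for another task, finding a small Bayesian network that includes a given distribution.

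Arbitrary lists of test results are commonly handled by satisfiability solvers (Hyttinen et al. 2013, Triantafillou and Tsamardinos 2015), and hardness for a freely chosen list would be no surprise. The lists below are dictated by the stopping rule. The construction must therefore hide a hard problem from every test that the rule lets through.

## 2 CAUSAL DAGS AND RECORDS

A **model** G(O,S,L) is a directed acyclic graph (DAG) whose vertices are divided into measured variables O, selection variables S, and latent variables L. Let p = |O|. Every vertex is its own ancestor. Write **An(K)** for the set of ancestors of K ∪ S. Note that S is always included.

Let C ⊆ O. A path, or a walk with repeated vertices, is **open** given C if each occurrence of a collider is in An(C) and no occurrence of a non-collider is in C ∪ S. For distinct measured X and Y outside C, write X ⊥ Y | C if no path between them is open given C. In that case C **separates** X and Y. I use three standard facts (Spirtes, Glymour, and Scheines 1993; Spirtes, Meek, and Richardson 1999).

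- **D1.** If an open walk joins X and Y, so does an open path.
- **D2.** A path between X and Y that is open given C lies in An({X,Y} ∪ C).
- **D3.** If C separates X and Y and no proper subset of C does, then C ⊆ An({X,Y}).

A **test** (X,Y | C) has **order** |C|. Its answer in G is "yes" if X ⊥ Y | C, and "no" otherwise. The pair X, Y is unordered. Models are **equivalent** if they give the same answer to every test.

A **record** is a set of tests together with their answers in some model. Any model giving those answers **fits** the record. An edge between A and B **survives** if no test in the record separates them. On a surviving edge, the record **forces a tail** at A if A ∈ An(B) in every fitting model. It **forces an arrowhead** at A if A ∉ An(B) in every fitting model. The **complete orientation** shows all forced marks and puts "o" at the remaining endpoints.

The two **orientation problems** take a record and a surviving edge as input. One asks whether a specified tail is forced, and the other whether a specified arrowhead is forced. The input is promised to be a record, so inconsistent answers play no part.

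All hardness results below hold whether or not selection bias is assumed absent. They also hold if a fitting model is supplied with the record.

## 3 PARTIAL ANCESTRAL GRAPHS AT CHECKPOINTS

I need two results about maximal ancestral graphs (MAGs).

**M1** (Richardson and Spirtes 2002). Each model G has a MAG M(G) on O whose separation relations are those of G. Two vertices are adjacent in M(G) exactly when no set separates them. The mark at A on an edge to B is a tail exactly when A ∈ An(B). Every MAG arises from a model: replace each edge A ↔ B by a latent common parent, and each undirected edge by a common child in S.

**M2** (Zhang 2008). Suppose we are given the adjacencies of a MAG and one separating set for each nonadjacent pair. The collider rule of FCI, followed by Zhang's ten rules, finds in polynomial time exactly the marks shared by all Markov equivalent MAGs. A member of the class can be built from the resulting partial ancestral graph in polynomial time. In particular, the given data determine the class.

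The **collider rule** puts two arrowheads at W if W is adjacent to nonadjacent X and Y and is absent from their separating set. When applying it to a record, use a smallest recorded separating set.

Both orientation problems are in coNP. Given a fitting model G, turn M(G) into a model as in M1, and give each measured ancestor of S in G a selection child of its own. Such vertices have no arrowheads in M(G), so no answer changes. The result has O(p²) vertices and the same relation A ∈ An(B) on measured variables. It can therefore certify that a mark is not forced.

A set T of tests is **monotone** if (X,Y | C) ∈ T implies (X,Y | C′) ∈ T for all C′ ⊆ C. A monotone set is a **checkpoint** if membership depends only on the conditioning set. The tests of order at most n form a checkpoint.

**Theorem 1:** Let T be a monotone set of tests.

(a) If T is a checkpoint, the rules of M2 compute the complete orientation of every record on T.

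(b) Otherwise there is a model, with no latent or selection variables, on whose record the collider rule places a false arrowhead.

Part (a) is essentially the argument of Spirtes (2001) combined with M2; compare Kocaoglu (2023) and Lee, Ribeiro, and Kocaoglu (2025). I include a short proof because it is the baseline for the lower bounds. It assumes that every test in T has been answered. Part (b) uses the familiar fact that a spurious edge can produce a false collider (Colombo et al. 2012).

Part (b) leaves open whether better rules could work away from checkpoints. Correct but incomplete conclusions can always be drawn from individual answers (Claassen and Heskes 2011). The next two sections show that completeness is the obstacle.

## 4 LIMITING THE SIZE OF A TEST

Suppose each measured variable V has a known number r(V) ≥ 2 of categories. Fix ε ∈ {0,1}, and define the **size** of (X,Y | C) to be

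(r(X) − ε)(r(Y) − ε) ∏_{V∈C} r(V).

This is the number of cells if ε = 0, and the usual number of degrees of freedom if ε = 1. Declining a test whose table is too large for the sample goes back at least to Spirtes, Glymour, and Scheines (1993). An **N-record** contains exactly the tests of size at most N. For fixed N its length is polynomial in p.

**Theorem 2:** If all measured variables have the same number of categories, the complete orientation of an N-record is computable in polynomial time. If each may have either a or b categories, where 2 ≤ a < b are fixed, then both orientation problems for N-records are coNP-complete for every sufficiently large fixed N. For a = 2 and b = 3, this holds for all N ≥ 54 when cells are counted, and for all N ≥ 18 when degrees of freedom are counted.

An N-record already contains every answer that an algorithm respecting the cap could obtain, so choosing tests adaptively does not help. By contrast, a cap on ∏_{V∈C} r(V) alone defines a checkpoint, whatever the numbers of categories. The hardness comes from counting the two tested variables as well.

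Here is the idea of the construction. A test of order one shows that a variable W causes at least one of two others, without showing which. Depending on which, W is separated by a set Z from one of two target variables. Common descendants of several such W's then express clauses. The tests of W against a target given Z would reveal its choice, but they are slightly too large. The graphs that encode different solutions agree on every test under the cap.

## 5 INTERRUPTING WITHIN A LEVEL

Number the measured variables 1, …, p. Call an ordering **fixed** if it does not depend on any answers and, for each fixed level, can be computed from p in time polynomial in p. Consider three searches, each running through levels 0, 1, 2, … in turn.

(a) **Exhaustive search** performs all tests of order n during level n, in any fixed ordering.

(b) **Lexicographic FCI** is the adjacency search of FCI, step B in Spirtes (2001). During level n it takes each ordered pair (X,Y) that is still adjacent. It tries the n-element sets of current neighbors of X other than Y, and removes the edge at the first "yes". Pairs and sets are both taken lexicographically.

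(c) **Stable FCI** (Colombo and Maathuis 2014) instead uses the neighbors that X had when the level began. Sets are taken lexicographically, and ordered pairs in any fixed ordering.

**Theorem 3:** Fix n ≥ 3 and any search of type (a), (b), or (c). Both orientation problems are coNP-complete for the records obtained by interrupting that search during level n.

For fixed n, answering all remaining tests of order at most n takes only polynomially many oracle calls, after which Theorem 1 applies. Thus, unless P = NP, it is easier to finish the level than to work out what has already been learned. An exhaustive search that handles one conditioning set at a time reaches a checkpoint at least once every p(p−1)/2 tests. Theorem 3 applies even between those checkpoints.

The next result describes how the cost grows with the number of unfinished tests. Say that a family of equivalence classes **covers** a record if all their models fit it, and every fitting model has the same relation A ∈ An(B) on O as some model in the family. At a checkpoint one class is enough. This is the role played by G_n.

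**Theorem 4:** Fix n ≥ 2, and consider records consisting of all but k of the tests of order at most n.

(a) For a surviving edge none of whose own tests is missing, both orientation problems can be solved in time 2^k p^{O(1)}.

(b) Under the Exponential Time Hypothesis, neither can be solved for such edges in time 2^{o(k)} p^{O(1)}.

(c) Every such record is covered by at most 2^k equivalence classes. For each positive k divisible by 4, some such record needs at least 2^{k/4}.

Theorem 3 does not cover every adaptive ordering of a level, and I do not know whether some adaptive ordering permits complete output in polynomial time after every test. The lower bounds also depend on allowing latent variables.

## 6 APPENDIX

For a model G and a checkpoint T, form G′ as Spirtes forms G_n. For each pair U, V that no test of T separates, add one **link**:

- U → V, if U ∈ An(V) and V ∉ An(U), and symmetrically;
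- a new latent common parent, if neither relation holds;
- a new common child in S, if both hold.

In the last case, acyclicity makes both U and V ancestors of S. Hence the links do not change An(K) on the old vertices, for any K ⊆ O. The added edges between old vertices point forward in a topological order of G that lists An(∅) first, so G′ is acyclic.

**Lemma 1:** G and G′ give the same answers to T.

Proof. Paths open in G remain open in G′. Conversely, let (X,Y | C) ∈ T, and take a path between X and Y in G′ that is open given C. I replace each link on it by a path in G.

For a link between U and V, put C₀ = (C ∩ An({U,V})) \ {U,V}. The test (U,V | C₀) belongs to T, so G has a path P between U and V that is open given C₀. By D2, P lies in An({U,V}). It is therefore also open given C. If P is out of U, then U is a proper ancestor of V or of a collider in An({U,V}), so U ∈ An(V). The same holds at V. Thus P has an arrowhead at each end where the link has one.

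Replace the link by P, except when the link is U → V with U ∉ An(C), or the reverse. In that case use a directed path from U to V in G, which necessarily avoids C ∪ S.

Old vertices that were colliders remain colliders. An old non-collider can become a collider only where P has replaced a tail, and such a vertex is in An(C). The resulting walk is open, and D1 applies. Q.E.D.

**Proof of Theorem 1.** (a) Let G fit the record. By Lemma 1, the edges of M(G′) are exactly the surviving edges, and the recorded separating sets are valid in it. By M2, its Markov equivalence class is the same for every fitting G. Since G and G′ have the same relation A ∈ An(B), every mark shared by that class is forced. By M1, every member of the class comes from a fitting model, so no other mark is forced.

(b) Some set C is used in T for one pair outside C but not for another. Passing between the pairs one vertex at a time gives X, W, Y with (X,Y | C) ∈ T and (W,Y | C) ∉ T. Order O as C, W, X, Y, followed by the other variables. Take the complete DAG in this order and delete W → Y and X → Y.

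A set separating W and Y must contain their common parents and omit their common children. It is thus C or C ∪ {X}. By monotonicity neither test is in T, so the edge between W and Y survives. The unique smallest set separating X and Y is C. The collider rule therefore places an arrowhead at W on the true edge W → X. Q.E.D.

For the lower bounds, call Boolean variables **letters**. A **clause** is a set of two or three letters together with a **sign** i ∈ {0,1}. An assignment satisfies the clause if it gives the value i to at least one of its letters. A **formula** is a set of clauses, and a **solution** satisfies all of them. The following is a routine variant of the hardness of monotone satisfiability.

**Lemma 2:** From a 3-SAT instance ψ one can construct in polynomial time a formula Φ of linear size, a letter s, and a solution σ₀, such that ψ is satisfiable if and only if Φ has a solution with s = 0.

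Proof. Assume each clause of ψ has three distinct literals. Use a letter for every literal, with a clause of sign 0 on each complementary pair. For each clause ℓ₁ ∨ ℓ₂ ∨ ℓ₃ of ψ, add new letters y and y′. Add the clause {y,y′} of sign 0, and the clauses {ℓ₁,ℓ₂,y} and {ℓ₃,y′,s} of sign 1. Let σ₀ give the value 1 to s and each y, and 0 to everything else.

In a solution with s = 0, each clause of ψ has a literal with value 1, and no two complementary literals both have value 1. So ψ is satisfiable. Conversely, extend a satisfying assignment of ψ by taking (y,y′) = (1,0) when ℓ₃ is true, and (0,1) otherwise. Q.E.D.

Fix n ≥ 2 and a formula Φ with at least two letters. Take the following measured variables:

- a set Z of n variables;
- two **targets**, Y₀ and Y₁;
- three **core** variables W_v, A_v^0, A_v^1 for each letter v;
- the **gates** described next;
- any number of isolated variables.

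Each clause has an **output gate** E, built in one of two forms.

In the **narrow** form, the output gate of {u,v} has parents W_u and W_v. A clause {u,v,w} has an **inner gate** with parents W_u and W_v, and the parents of its output gate are that inner gate and W_w.

In the **wide** form, used only for n ≥ 3, there are no inner gates. The parents of E are the variables W_v for the letters of its clause, together with enough members of Z to make n parents.

Write Pa(F) for these parents of a gate F. From here on, U ↔ V stands for a latent parent whose only children are U and V. For a solution σ, the model **G_σ** has no selection variables. It contains the edges into the gates and the following edges.

1. z → Y₀, z → Y₁, and z ↔ V, for every z ∈ Z and every core variable V.
2. W_v → A_v^{σ(v)}, W_v ↔ A_v^{1−σ(v)}, and W_v ↔ Y_{σ(v)}, for every letter v.
3. A_v^0 ↔ Y₀ and A_v^1 ↔ Y₁, for every letter v.
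4. E ↔ Y_{1−i}, for the output gate E of every clause of sign i.

A test is **revealing** if it is (H,Y_i | Z), where H is some W_v or an inner gate. A test is **safe** if its conditioning set does not contain all of Z, or if its conditioning set equals Z and it is not revealing. The following safe tests are the **key tests**.

- **K1.** All tests of order 0.
- **K2.** (A_v^0,A_v^1 | {W_v}) for each v, with answer "yes".
- **K3.** (A_v^{1−i},Y_i | Z′) for each v, i, and Z′ ⊆ Z, with answer "yes" exactly when Z′ = Z.
- **K4.** (F,Y_i | Pa(F)) for each gate F of a clause of sign i, with answer "yes".
- **K5.** (E,Y_i | Z) for each output gate E of a clause of sign i, with answer "no".

**Lemma 3:** The models G_σ, as σ ranges over the solutions of Φ, agree on every safe test. Their answers to K2–K5 are as listed.

Proof. First consider a conditioning set C that omits some z ∈ Z. Form G_σ⁺ by adding every missing edge V ↔ Y_i between a core variable and a target. In an open walk, an added edge can be replaced by V ↔ z → Y_i. The replacement has the same arrowheads at its ends, and its non-collider z is outside C. Hence G_σ and G_σ⁺ give the same answers conditional on C.

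Read as a mixed graph on O, G_σ⁺ is ancestral, and its adjacencies do not depend on σ. Each nonadjacent pair also has a separating set that does not depend on σ, as D2 shows in the following cases.

- Suppose the pair contains a gate. Write it as F, V, where F is a gate and is not an ancestor of V. No child of F, and no target adjacent to F, is in An({F,V}). So Pa(F) separates the pair.
- Z separates Y₀ and Y₁, since their measured proper ancestors are just their common parents Z.
- {W_v} separates A_v^0 and A_v^1. It is their only measured proper ancestor, and it is a non-collider between them.
- The remaining pairs are two members of Z, two core variables of different letters, or a pair containing an isolated variable. Their sets of measured ancestors are disjoint and have no edge between them, so the empty set separates them.

Thus the graphs G_σ⁺ are MAGs, and by M2 they are equivalent. This proves agreement when C omits a member of Z, and gives the answers to K2 and K4. The path A_v^{1−i} ↔ z → Y_i gives the negative answers in K3.

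Now condition on Z. Any two core variables are joined by an open path V ↔ z ↔ V′. Each gate is reached from a core variable by a directed path avoiding Z. So no two variables among the core and the gates are separated.

It remains to consider a target Y_i. Members of Z have no measured parents, so every collider on an open path belongs to Z. An open path from Y_i cannot begin with Y_i ← z. It must begin with Y_i ↔ V and then follow directed edges away from V. Conversely, every such path is open. Hence the variables connected to Y_i given Z are exactly the descendants of the variables V with V ↔ Y_i.

These include each A_v^i. They exclude Y_{1−i}. They also exclude A_v^{1−i}, because W_v is its parent only when W_v ↔ Y_i is absent. They include each output gate of sign 1−i, by item 4. Finally, they include each output gate of sign i, because its clause has a letter with σ(v) = i. Only the revealing tests can therefore depend on σ, and K3 and K5 have the listed answers. Q.E.D.

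The next two lemmas concern arbitrary models, which may have selection variables.

**Lemma 4:** In any model:

(i) If the empty set separates X from X′ but separates V from neither, then V ∉ An(X).

(ii) Suppose Z ⊆ An(Y), D separates F from Y, and Z does not. Then Z fails to separate some member of D \ Z from Y.

Proof. (i) If V is an ancestor of S, open paths from X to V and from V to X′ combine into an open walk. If V is an ancestor of X but not of S, combine an open path from X′ to V with a directed path from V to X. Both cases contradict the hypothesis, by D1.

(ii) Let P be a path from Y to F that is open given Z. If P contains a member of D \ Z, its initial segment proves the claim. Otherwise no non-collider on P is in D ∪ S. Since P is not open given D, it has a collider outside An(D). Let V be the one nearest F. Now V ∈ An(Z) ⊆ An(Y), so there is a directed path from V to Y avoiding D ∪ S. Follow it backward from Y to V, and continue along P. This walk is open given D, a contradiction. Q.E.D.

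In a model on the measured variables of the construction, say that a letter v **reaches** i if Z does not separate W_v from Y_i.

**Lemma 5:** Suppose G agrees with the models G_σ on the key tests. Then in G:

(i) each W_v is an ancestor of A_v^0 or A_v^1, and is not an ancestor of S;

(ii) if v reaches i, then W_v is not an ancestor of A_v^{1−i};

(iii) every clause of sign i has a letter that reaches i.

Proof. By K1, the empty set separates any two members of Z, and separates W_v from none of them. Lemma 4(i) gives W_v ∉ An(Z). By K1 and K2, {W_v} is a minimal set separating A_v^0 and A_v^1. Part (i) follows from D3.

A directed path from W_v to A_v^{1−i} would avoid Z ∪ S. If v reached i, this path would extend an open path from Y_i to W_v, contradicting K3. This proves (ii).

For (iii), K3 and D3 give Z ⊆ An({A_v^{1−i},Y_i}). Take another letter u. By K1, the empty set separates A_v^{1−i} from A_u^0, and separates no member of Z from either. By Lemma 4(i), no member of Z is in An(A_v^{1−i}). Hence Z ⊆ An(Y_i).

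By K5, Z does not separate the output gate of a clause of sign i from Y_i. By K4 and Lemma 4(ii), the same is true of some member of Pa(E) \ Z, where E is that gate. If this member is an inner gate, apply the argument again. We arrive at W_v for a letter v of the clause. Q.E.D.

**Lemma 6:** Let ψ, Φ, s, and σ₀ be as in Lemma 2. Let R be the record of G_{σ₀} on any set of safe tests that includes the key tests. The following are equivalent:

- ψ is unsatisfiable;
- R forces a tail at W_s on the edge to A_s^1;
- R forces an arrowhead at W_s on the edge to A_s^0.

This remains true if only models without selection variables are admitted.

Proof. Both edges survive, since no set separates their endpoints in G_{σ₀}.

If ψ is satisfiable, take a solution σ with σ(s) = 0. By Lemma 3, G_σ fits R. In it, W_s is an ancestor of A_s^0 and not of A_s^1. So neither mark is forced.

Suppose ψ is unsatisfiable, and let G fit R. By Lemma 5(i) and (ii), no letter reaches both 0 and 1. Give a letter the value 1 exactly when it reaches 1. By Lemma 5(iii) this is a solution, so Lemma 2 implies that s reaches 1. By Lemma 5(i) and (ii), W_s ∉ An(A_s^0), and W_s is an ancestor of A_s^1. So both marks are forced. Q.E.D.

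To prove Theorems 2 and 3, it now suffices to arrange that the stopping rule admits every key test and only safe tests.

**Proof of Theorem 2.** With equal numbers of categories, a cap on size is a cap on order, and Theorem 1 applies.

For a < b, put c = (a − ε)². Let n be the largest integer with c·a^n ≤ N, and let j be the largest integer with c·a^n(b/a)^j ≤ N. Since (b/a)^j < a, j is bounded independently of N. Take N large enough that

n ≥ max(2, j) and N ≥ (a − ε)(b − ε)b².

For a = 2 and b = 3 we have j ≤ 1, and these conditions hold from N = 54 if ε = 0, and from N = 18 if ε = 1.

Use narrow gates. Give b categories to each W_v, each inner gate, and j members of Z. Give a categories to all other measured variables. Then Z has m = a^{n−j}b^j joint values, and

cm ≤ N < cm · min(a, b/a).

The tests in K3 and K5 have size at most cm. The other key tests have size at most (a − ε)(b − ε)b². So every key test is admitted.

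A test whose conditioning set properly contains Z has size at least cma > N. A revealing test has size (a − ε)(b − ε)m ≥ cm(b/a) > N. So every admitted test is safe. The N-record of G_{σ₀} can be computed in polynomial time, and Lemma 6 applies. Q.E.D.

The next lemma places the construction inside an arbitrary ordering.

**Lemma 7:** Add the edges of the complete graph on 36q points one at a time, in any order. At some moment there are two points that each have at least q neighbors, and at least q further points adjacent to neither.

Proof. Call a point light if its degree is below q, heavy if its degree is at least 12q, and medium otherwise. Two medium points have the required property, since at least 36q − 2 − 2(12q − 1) = 12q other points are adjacent to neither.

Suppose there are never two medium points at once. Consider the first moment when the number h of heavy points is at least 6q. Then h ≤ 6q + 1. Each heavy point has at most h − 1 heavy neighbors and at most one medium neighbor, so it has at least 6q − 1 light neighbors. This gives at least 6q(6q − 1) edges from heavy points to light points. But the degrees of the light points sum to at most 36q(q − 1), which is smaller. Q.E.D.

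**Proof of Theorem 3.** *Search (a).* Use narrow gates, and let q be the number of core variables, gates, and targets. Take p = n + 36q, and let Z be the first n variables. The search performs the tests conditional on Z in some order, which orders the pairs of the other 36q variables. Find the moment supplied by Lemma 7, and interrupt there.

Let the two points be Y₀ and Y₁. Place the variables A_v^{1−i} and the output gates of sign i at neighbors of Y_i. Each target has at least q neighbors, so distinct places can be chosen greedily. Place each W_v and each inner gate at a point adjacent to neither target. Leave the unused variables isolated.

Every key test conditional on Z has now been performed, and no revealing test has. The other key tests have order below n, so they were performed earlier. No test of order above n has been performed. Lemma 6 applies, and the placement takes polynomial time.

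*Facts used for both (b) and (c).* Use wide gates, and run the search on G_{σ₀}. Level 0 performs K1. Every set separating A_v^0 and A_v^1 contains their permanent common neighbor W_v, so level 1 performs K2. Every set separating A_v^{1−i} and Y_i contains their permanent common neighbors Z. Hence the tests of K3 with Z′ ≠ Z are performed in earlier levels. The test with Z′ = Z is performed when the pair is first taken in level n.

Let E be an output gate of sign i, and put D = Pa(E). I need two properties of D.

First, D is the only set C of size at most n that separates E and Y_i. The clause has a letter v with σ₀(v) = i, and the path E ← W_v ↔ Y_i puts W_v in C. So C omits some z ∈ Z. The paths E ← W_u ↔ z → Y_i then put W_u in C for every letter u of the clause. The paths E ← z′ → Y_i put every z′ ∈ D ∩ Z in C. Thus C ⊇ D, and |D| = n.

Second, E is adjacent to all of Z when level n begins. This is clear for members of D. For z ∈ Z \ D, a set separating E and z contains each W_u of the clause, because of E ← W_u ↔ z. It then contains each z′ ∈ D ∩ Z, because of E ← z′ ↔ W_u ↔ z. So it has at least n members.

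Consequently, suppose the pair E, Y_i is first taken in level n with both Z and D among its candidate sets, and with Z first. Then both K5 and K4 are performed for E. If the members of Z are numbered before all the W_v, then Z does precede D lexicographically.

*Search (b).* Number the variables A_v^i and the gates first, then the targets, then Z, and then the W_v. Interrupt level n just before the first ordered pair that begins with a target.

No revealing test has been performed, and all pairs (A_v^{1−i},Y_i) and (E,Y_i) have been taken. When (E,Y_i) was taken, neither (E,z) nor (z,E) had yet been taken in level n, for any z ∈ Z. So Z and D both consisted of current neighbors of E. Every key test has therefore been performed, and Lemma 6 applies.

*Search (c).* Choose p and Z as for (a). Order the unordered pairs outside Z by the first appearance of either orientation in the ordering for level n. Place the variables by Lemma 7, as for (a), and interrupt after the corresponding ordered pair. No revealing test has been performed.

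Any set separating W_v and Y_i contains Z, because of the paths W_v ↔ z → Y_i. So at the start of level n, both E and Y_i are adjacent to all of Z ∪ D. Whichever orientation of their pair came first, K5 and K4 were performed. Again Lemma 6 applies. Q.E.D.

**Proof of Theorem 4.** (a) Try each of the 2^k ways of answering the missing tests. For each, run the procedures of M2 within their polynomial time bound to obtain a candidate MAG. Turn it into a model as in M1, and check all the answers. By the proof of Theorem 1, this succeeds exactly when the completed list is a record, and then its complete orientation has been found. The edge in question survives in every completion. A mark on it is forced exactly when every successful completion forces it.

(b) Use narrow gates, and omit precisely the revealing tests from the tests of order at most n. Lemma 6 applies, and no test of either edge in that lemma is missing. If ψ has t clauses, then k and p are O(t). An algorithm with the stated running time would decide 3-SAT in time 2^{o(t)}. This contradicts the Exponential Time Hypothesis, by the sparsification lemma of Impagliazzo, Paturi, and Zane (2001).

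(c) By the proof of Theorem 1, each completion that is a record is covered by one class. This gives the upper bound.

For the lower bound, put t = k/4. Take t disjoint pairs of letters, with a clause of each sign on every pair, and use narrow gates. There are 2^t solutions and exactly 4t revealing tests. Omit those tests.

By Lemma 5, in any fitting model the two letters of a pair reach opposite signs, and each reaches only one. If v reaches i, then W_v is in An(A_v^i) and not in An(A_v^{1−i}). Equivalent models agree on which sign each letter reaches, so they agree on all these ancestor relations. By Lemma 3, the 2^t models G_σ all fit the record, and any two differ in one of these relations. A covering family therefore has at least 2^t classes. Q.E.D.

## References

Chickering, D., Heckerman, D., and Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research*, **5**, 1287–1330.

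Claassen, T., and Heskes, T. (2011). A logical characterization of constraint-based causal discovery. *Proceedings of the 27th Conference on Uncertainty in Artificial Intelligence*.

Colombo, D., and Maathuis, M. (2014). Order-independent constraint-based causal structure learning. *Journal of Machine Learning Research*, **15**.

Colombo, D., Maathuis, M., Kalisch, M., and Richardson, T. (2012). Learning high-dimensional directed acyclic graphs with latent and selection variables. *Annals of Statistics*, **40**, 294–321.

Hyttinen, A., Hoyer, P., Eberhardt, F., and Järvisalo, M. (2013). Discovering cyclic causal models with latent variables: a general SAT-based procedure. *Proceedings of the 29th Conference on Uncertainty in Artificial Intelligence*.

Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, **63**, 512–530.

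Kocaoglu, M. (2023). Characterization and learning of causal graphs with small conditioning sets. *Advances in Neural Information Processing Systems*, **36**.

Lee, K., Ribeiro, B., and Kocaoglu, M. (2025). Constraint-based causal discovery from a collection of conditioning sets. *Proceedings of the 41st Conference on Uncertainty in Artificial Intelligence*, PMLR **286**, 2486–2516.

Richardson, T., and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics*, **30**, 962–1030.

Rohekar, R., Nisimov, S., Gurwicz, Y., and Novik, G. (2021). Iterative causal discovery in the possible presence of latent confounders and selection bias. *Advances in Neural Information Processing Systems*, **34**.

Spirtes, P. (2001). An anytime algorithm for causal inference. *Proceedings of the Eighth International Workshop on Artificial Intelligence and Statistics*, PMLR **R3**, 278–285.

Spirtes, P., Glymour, C., and Scheines, R. (1993). *Causation, Prediction, and Search*. New York, Springer-Verlag.

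Spirtes, P., Meek, C., and Richardson, T. (1999). An algorithm for causal inference in the presence of latent variables and selection bias. In C. Glymour and G. Cooper (eds.), *Computation, Causation and Discovery*. Cambridge, MA, MIT Press.

Triantafillou, S., and Tsamardinos, I. (2015). Constraint-based causal discovery from multiple interventions over overlapping variable sets. *Journal of Machine Learning Research*, **16**.

Wang, T.-Z., and Zhou, Z.-H. (2026). Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables. arXiv:2612.24476.

Wienöbst, M., and Liśkiewicz, M. (2020). Recovering causal structures from low-order conditional independencies. *Proceedings of the 34th AAAI Conference on Artificial Intelligence*.

Zhang, J. (2008). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, **172**, 1873–1896.
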